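# Provision Allocation from Total Revenue Alone: How the Arithmetic of the Revenues Determines the Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A satellite network operator (SNO) allocates $K$ provisions to $N$ regions for $T$ periods. Region $j$ pays a known revenue $r_j$ with an unknown probability that depends on its provision. We ask what SNO loses if it observes only the exact total revenue of each period. Payments are independent, with fixed probabilities in $[1/4,3/4]$. We define a functional $\Gamma(\boldsymbol r)$ of the subset sums of $\boldsymbol r$ and prove that, as $T\to\infty$, the minimax regret is at least of order $\Gamma(\boldsymbol r)\sqrt{KT}$. This is tight up to absolute constants when the revenues are distinct and provisions can be reused. We then take integer revenues in $[Q,2Q]$ and $T\ge(NK)^4$, and measure regret in units of the semi-bandit rate $QN\sqrt{KT}$. We determine the smallest possible price for every $Q$, up to constants for reusable provisions and up to $O(\sqrt{\ln K})$ for matchings. For uniformly random revenues, the price falls from $\Omega(\sqrt N)$ to $O(1)$ at $\log_2Q=N\pm O(\log T)$. If random subset sum is one-way at the corresponding size, polynomial-time policies still pay $\Omega(\sqrt N)$ above this threshold.**

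***Index Terms*—combinatorial bandit, aggregate feedback, subset sum, phase transition, computational–statistical gap.**

## I. Introduction

The allocation of quality of service (QoS) provisions to satellite service regions is modeled in [1] as a bandit problem on bipartite matchings. A particular feature of that model is that the revenue of a region is a product. One factor is a known amount, the maximal latent obtainable revenue. The other is a random state, which is Bernoulli in the simulations of [1].

The algorithm of [1] needs a separate report from every region. However, the four revenues in its simulations, $0.6, 0.8, 0.3, 0.4$, have sixteen different subset sums. The total revenue therefore identifies the paying regions, and the separate reports are redundant. If the revenues were equal, the total would reveal only how many regions paid. This raises a question: *for which revenue vectors is the total as good as the separate reports, and what does it cost otherwise?*

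Existing bounds do not answer it. They distinguish semi-bandit from full-bandit feedback, and treat the observed sum as a mean plus noise. They cannot separate two nearly equal revenue vectors with different subset-sum structure. To our knowledge, the dependence of regret on this structure has not been studied.

Throughout, payments are independent with fixed probabilities in $[1/4,3/4]$, and totals are observed exactly. There are three contributions.

- **A formula for general revenues.** We assign to each region a visibility $\tau_j\in(0,1]$ and let $\Gamma$ be the largest value of $\sum_jr_j/\sqrt{\tau_j}$ over the payment probabilities. As $T\to\infty$, the minimax regret is $\Omega(\Gamma\sqrt{KT})$. For distinct revenues and reusable provisions, it is also $O(\Gamma\sqrt{KT})$ (Theorem 1).
- **The value of precision.** For integer revenues in $[Q,2Q]$ and $T\ge(NK)^4$, the most favorable vector has regret of order $QN\sqrt{KT(1+\rho\ln(1+\rho))}$, where $\rho=N/\ln(2NQ+1)$. For matchings, the upper bound has an extra factor $\sqrt{\ln K}$ (Theorem 2).
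- **A threshold and a computational gap.** For uniformly random integer revenues and the same horizons, the regret changes by a factor $\Omega(\sqrt N)$ within a window of $O(\log T)$ bits of precision (Theorem 3). Under a subset-sum hardness assumption, this gain is unavailable in polynomial time (Theorem 4).

Section II reviews related works, and Section III gives the model. Section IV introduces visibility, Section V presents the algorithms, and Section VI evaluates the regret for integer revenues. Section VII concludes. The longer proofs are in the appendices.

*Notation:* $\mathcal I_N=\{1,\dots,N\}$, $\mathbb I[\cdot]$ is an indicator, and $e(x)=\exp(2\pi ix)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Hellinger distance is given by $h^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. Entropy $H$ and mutual information $I$ are in nats.

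## II. Related Works

### A. Feedback in Combinatorial Bandits

Audibert, Bubeck and Lugosi [2] prove the following result, which we use. If every action is a vector in $\{0,1\}^d$ with $m$ ones and losses lie in $[0,1]^d$, then mirror descent with semi-bandit feedback has regret at most $2\sqrt{2mdT}$. For unit revenues this is $O(N\sqrt{KT})$.

For full-bandit feedback on $N$ parallel $K$-armed problems, they prove a lower bound $\Omega(N^{3/2}\sqrt{KT})$ using independent noise. Correlated noise raises the rate to $\tilde\Theta(N^2\sqrt{KT})$, also for matchings with $K\ge2N$ [3]. Intermediate rates arise in [4] from an additional winner signal. Here the feedback is always the sum, and the intermediate rates come from its coefficients.

Our algorithms build on mirror descent with the square-root potential [2], on running one learner per coordinate [5], and on elimination with optimal designs [6]. The planted instances in our lower bounds follow [2], [3].

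### B. Subset Sums and Information

Random number partitioning has a phase transition near one bit of precision per item [7]. Lattice reduction solves random subset sum when the items have about $N^2$ bits [8], [9]. Impagliazzo and Naor [10] show that one-wayness of modular subset sum implies pseudorandomness, and Micciancio and Mol [11] extend this by Fourier learning [12]. Lemma 6 adapts their method of perturbing the items to sums over the integers, whose leading digits are not pseudorandom.

Lemma 1(d) is a finite-shift version of Stam's inequality [13], proved by the usual variance-projection argument (see [14]).

## III. Model Description and Problem Formulation

### A. Model Description

There are $N\ge2$ regions and $K\ge2$ provisions. An allocation is a map $a:\mathcal I_N\to\mathcal I_K$. We consider two modes.

- In the *exclusive* mode, which is that of [1], $K\ge N$ and $a$ is injective.
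- In the *reusable* mode, every map is allowed.

Statements that name no mode hold in both.

Region $j$ has a known revenue $r_j>0$. If SNO chooses $a_t$ in period $t$, the states $\xi_j(t)\in\{0,1\}$ are drawn independently with means $\phi_{a_t(j),j}$. The matrix $\boldsymbol\phi\in[1/4,3/4]^{K\times N}$ is unknown and constant, which corresponds to a fixed context in [1]. SNO observes only

$$S_t=\sum_{j=1}^Nr_j\xi_j(t).$$

### B. Problem Formulation

Let $\mu(a)=\sum_jr_j\phi_{a(j),j}$. The regret of a policy $\pi$ and the minimax regret are

$$\mathrm{REG}^\pi(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(a)-\mu(a_t)\Big),\qquad R_T(\boldsymbol r)=\inf_\pi\sup_{\boldsymbol\phi}\mathrm{REG}^\pi(T).$$

Policies know $T$ and $\boldsymbol r$. For $\boldsymbol r\in[Q,2Q]^N$, the *price* of observing only the total is the regret divided by the semi-bandit rate $QN\sqrt{KT}$.

## IV. Revenue Attribution Scheme

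To learn about one region, SNO must detect its payment against the total $X$ of the others. Let $X$ take finitely many values, let $r>0$, and let $P,P'$ be the laws of $X$ and $X+r$. On the union of their supports, define the *score* and the *visibility*

$$f(s)=\frac{P'(s)-P(s)}{P'(s)+P(s)},\qquad \tau(X,r)=\frac12\sum_s\frac{(P'(s)-P(s))^2}{P'(s)+P(s)}\in(0,1].\tag{1}$$

Put $V(X,r)=1/\tau(X,r)-1$.

*Lemma 1:*

(a) $h^2(P,P')/2\le\tau(X,r)\le h^2(P,P')$.

(b) If $B$ is a fair bit independent of $X$, then $I(B;X+rB)\ge\tau(X,r)/2$.

(c) With $\Delta_g=\mathbb Eg(X+r)-\mathbb Eg(X)$,

$$V(X,r)=\min_{g:\,\Delta_g\ne0}\ 2\big(\operatorname{Var}g(X)+\operatorname{Var}g(X+r)\big)/\Delta_g^2 .$$

(d) If $X=X_1+\dots+X_k$ with independent terms, then $V(X,r)\ge\sum_iV(X_i,r)$.

*Proof:* Part (a) follows from $P+P'\le(\sqrt P+\sqrt{P'})^2\le2(P+P')$.

The conditional mean of $2B-1$ given $X+rB$ is $f(X+rB)$, and its variance is $\tau$. Pinsker's inequality gives (b). It also follows that $\tau$ is the largest squared correlation between $B$ and a function $g(X+rB)$. That squared correlation equals $\Delta_g^2/(\Delta_g^2+2\operatorname{Var}g(X)+2\operatorname{Var}g(X+r))$, which gives (c).

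For (d), take $g$ optimal in (c) and put $g_i(x)=\mathbb Eg(x+\sum_{l\ne i}X_l)$. Then $g_i(X_i)=\mathbb E[g(X)\mid X_i]$ and $g_i(X_i+r)=\mathbb E[g(X+r)\mid X_i]$, and their means differ by $\Delta_g$. Centered functions of different $X_i$ are orthogonal. Hence $\sum_i\operatorname{Var}g_i(X_i)\le\operatorname{Var}g(X)$, and likewise after the shift. Now apply (c) to each $g_i$. ■

For $\boldsymbol p\in[1/4,3/4]^N$, let the $\xi_i$ be independent with means $p_i$. Write $f_j^{\boldsymbol p}$ and $\tau_j(\boldsymbol p)$ for the quantities (1) with $X=\sum_{i\ne j}r_i\xi_i$ and $r=r_j$. The supports do not depend on $\boldsymbol p$, so both are continuous in $\boldsymbol p$. The scheme credits region $j$ with the signal $f_j^{\boldsymbol p}(S_t)$. Define

$$\Gamma(\boldsymbol r)=\max_{\boldsymbol p\in[1/4,3/4]^N}\ \sum_{j=1}^N\frac{r_j}{\sqrt{\tau_j(\boldsymbol p)}}.$$

Taking $g(s)=s$ in Lemma 1(c) gives

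$$1\le1/\tau_j(\boldsymbol p)\le\|\boldsymbol r\|_2^2/r_j^2,\qquad\text{so}\qquad\|\boldsymbol r\|_1\le\Gamma(\boldsymbol r)\le N\|\boldsymbol r\|_2.\tag{2}$$

Distinct subset sums attain the lower end, since then $\tau_j=1$. Equal revenues attain the upper end, since then $\tau_j=1/N$ for fair bits.

## V. Provision Allocation Algorithms

### A. Allocation from Scores

Each region runs its own learner, which must tolerate the changing influence of the other regions.

*Lemma 2:* Let $\phi_1,\dots,\phi_K\in[0,1]$. In each of $T$ rounds, a learner draws $k_t\in\mathcal I_K$ and receives $Z_t$ with $|Z_t|\le B$. Suppose that, given the past and $k_t=k$,

$$\mathbb EZ_t=\alpha_t+\beta_t\phi_k,\qquad\mathbb EZ_t^2\le v,$$

where $\alpha_t$ and $\beta_t\ge\beta>0$ are determined by the past. There is a learner, knowing $B$ and $v$, with

$$\mathbb E\sum_t\big(\max_k\phi_k-\phi_{k_t}\big)\le4\sqrt{vKT}/\beta+4KB^2/v.$$

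---

**Algorithm 1** Score-based allocation (reusable mode)

1. For each $k$, give provision $k$ to all regions for $\lceil T^{1/3}\rceil$ periods. Choose $(\hat\phi_{k,j})_j\in[1/4,3/4]^N$ whose law of the total is closest to the empirical law in the maximum norm.
2. Put $\hat p_j=\max_k\hat\phi_{k,j}$. Region $j$ retains the provisions with $\hat\phi_{k,j}\ge\hat p_j-2\delta_T$, where $\delta_T\to0$ is specified in Appendix A.
3. In every remaining period, the regions draw independently from their retained provisions. Region $j$ uses the learner of Lemma 2 with $Z_t=f_j^{\hat{\boldsymbol p}}(S_t)$, $B=1$ and $v=2\tau_j(\hat{\boldsymbol p})$.

---

The next lemma limits every policy. For later use, it allows the total to be blurred.

*Lemma 3:* Suppose SNO observes $S_t+U_t$, where the $U_t$ are independent copies of a finitely valued variable $U$, possibly zero. Let $\boldsymbol\varepsilon\ge0$ and $\boldsymbol p,\boldsymbol p+\boldsymbol\varepsilon\in[1/4,3/4]^N$. Put $\tau_j=\tau(U+\sum_{i\ne j}r_i\xi_i,r_j)$, computed at $\boldsymbol p$. Draw $k_1,\dots,k_N$ independently and uniformly from $\mathcal I_K$, and set $\phi_{k,j}=p_j+\varepsilon_j\mathbb I[k=k_j]$. Every policy has average regret at least

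$$T\sum_jr_j\varepsilon_j\Big(\frac18-8\varepsilon_j\sqrt{T(\tau_j+\|\boldsymbol\varepsilon\|_2^2)/K}\Big).\tag{3}$$

*Theorem 1:* For every $\boldsymbol r$,

$$\liminf_{T\to\infty}R_T(\boldsymbol r)/\sqrt{KT}\ge2^{-11}\,\Gamma(\boldsymbol r).$$

In the reusable mode, if $r_1,\dots,r_N$ are pairwise distinct, Algorithm 1 gives

$$\limsup_{T\to\infty}R_T(\boldsymbol r)/\sqrt{KT}\le4\,\Gamma(\boldsymbol r).$$

*Proof:* Lemmas 2 and 3 and the theorem are proved in Appendix A. ■

### B. Allocation from Group Subtotals

Suppose the regions are partitioned into groups of size at most $n$, and the total determines the subtotal of each group. This always holds with one group and $n=N$. Let $\boldsymbol x_g(a)$ be the indicator vector of the pairs $(a(j),j)$ with $j$ in group $g$. The mean subtotal is linear in $\boldsymbol x_g(a)$.

---

**Algorithm 2** Elimination with a joint design (exclusive mode)

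Start with all allocations active. In phase $i=0,1,\dots$, put $t_i=2^i(NK)^2$.

1. Choose a distribution $\lambda$ on the active allocations that maximizes $\sum_g\ln\det\boldsymbol D_g$, where $\boldsymbol D_g=\sum_a\lambda(a)\boldsymbol x_g(a)\boldsymbol x_g(a)^{\mathrm T}$ acts on the span of the active vectors $\boldsymbol x_g(a)$. Take $\lambda$ with at most $(NK)^2$ support points.
2. Play each $a$ exactly $\lceil t_i\lambda(a)\rceil$ times. Fit each group by least squares on this phase, and add the fitted subtotals to obtain $\hat\mu$.
3. Discard the allocations whose estimate is more than $2\omega_i$ below the best, where $\omega_i=Q\sqrt{2nNK\ln(2K^NT/t_i)/t_i}$.

---

Write $\ell=1$ in the reusable mode and $\ell=\ln K$ in the exclusive mode.

*Lemma 4:* Let $\boldsymbol r\in[Q,2Q]^N$ and $T\ge(NK)^4$. If the total determines the subtotals of a partition into groups of size at most $n$, then $R_T(\boldsymbol r)\le CQN\sqrt{n\ell KT}$.

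*Proof:* See Appendix B. ■

## VI. Performance Evaluation

We now evaluate the regret analytically for integer revenues. Throughout this section, $T\ge(NK)^4$.

### A. The Most Favorable Revenues

*Theorem 2:* For an integer $Q\ge1$, put $\rho=N/\ln(2NQ+1)$ and $\nu=1+\rho\ln(1+\rho)$. Then

$$c\,QN\sqrt{\nu KT}\ \le\min_{\boldsymbol r\in\{Q,\dots,2Q\}^N}R_T(\boldsymbol r)\ \le\ C\,QN\sqrt{\nu\ell KT}.$$

*Proof:* See Appendix B. ■

If $Q$ is bounded by a fixed power of $N$, then $\nu=\Omega(N)$. Every such revenue vector has price $\Omega(\sqrt N)$, as equal revenues do. A bounded price requires $\Omega(N)$ bits of precision.

### B. Random Revenues

Let the $r_j$ be independent and uniform on $\{Q,\dots,2Q-1\}$, and reveal them to SNO. Put $\bar R_T=\inf_\pi\sup_{\boldsymbol\phi}\mathbb E_{\boldsymbol r}\mathrm{REG}^\pi(T)$.

*Theorem 3:*

(a) If $2\le Q\le2^N/N^{5/2}$, then $cQN^{3/2}\sqrt{KT}\le\bar R_T\le CQN^{3/2}\sqrt{\ell KT}$.

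(b) If $Q\ge2^NT^2$, then $cQN\sqrt{KT}\le\bar R_T\le CQN\sqrt{KT}$.

*Proof:* See Appendix C. ■

Random revenues thus behave very differently from designed ones. At $N/2$ bits, a designed vector has price $O(\sqrt\ell)$, while random vectors have price $\Omega(\sqrt N)$.

### C. Polynomial-Time Policies

Let $K,T,Q$ be polynomial-time computable functions of $N$. Assume that $K$, $T$ and $\log Q$ are polynomially bounded and that $Q\ge2^N$. Put $n=\lfloor N/2\rfloor$.

*Assumption 1 (one-wayness of subset sum):* Let $\boldsymbol r\in\{Q,\dots,2Q-1\}^n$ and $\boldsymbol\xi\in\{0,1\}^n$ be independent and uniform. Every randomized polynomial-time algorithm recovers $\boldsymbol\xi$ from $(\boldsymbol r,\langle\boldsymbol r,\boldsymbol\xi\rangle)$ with probability $N^{-\omega(1)}$.

This follows from one-wayness modulo $Q$, the assumption studied in [10], because the quotient of the sum by $Q$ can be guessed.

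*Theorem 4:* Under Assumption 1, every randomized polynomial-time policy satisfies, for all large $N$,

$$\sup_{\boldsymbol\phi}\mathbb E_{\boldsymbol r}\mathrm{REG}^\pi(T)\ge cQN^{3/2}\sqrt{KT}.$$

*Proof:* See Appendix D. ■

For example, take $Q=4^N$. Theorem 3(b) gives price $O(1)$ for large $N$, while Theorem 4 gives $\Omega(\sqrt N)$ for efficient policies. This gap occurs although the best allocation for known $\boldsymbol\phi$ is computable by the Hungarian algorithm.

## VII. Conclusion

When revenues are known and payments are independent and binary, the value of the total depends on the subset sums of the revenues. The price ranges from a constant to order $\sqrt N$. It decreases gradually with precision for designed revenues and abruptly for random ones. Under Assumption 1, efficient policies do not benefit from the abrupt decrease.

The upper bound of Theorem 1 is asymptotic and covers only distinct revenues with reusable provisions. We do not claim that $\Gamma$ characterizes the exclusive mode for every $\boldsymbol r$. In that mode, Theorems 2 and 3(a) also leave a factor $\sqrt{\ln K}$.

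## Appendix A: Proofs of Lemmas 2 and 3 and Theorem 1

*Proof of Lemma 2:* Put $\eta=1/\sqrt{vT}$ and $\gamma=4\eta^2B^2$. If $K\gamma\ge1$, the bound is at least $T$ and holds trivially.

Otherwise, run mirror descent with potential $-2\sum_k\sqrt{w_k}$ on the distributions with all $w_k\ge\gamma$. Start at the uniform distribution and use the losses $\hat L_{t,k}=-Z_t\mathbb I[k=k_t]/w_{t,k}$.

The numbers $x_k=\eta\sqrt{w_{t,k}}\hat L_{t,k}$ satisfy $|x_k|\le1/2$. The unconstrained update is $\sqrt{\tilde w_k}=\sqrt{w_{t,k}}/(1+x_k)$. The Bregman divergence of $\boldsymbol w_t$ from this update is

$$\sum_k\sqrt{w_{t,k}}\,\frac{x_k^2}{1+x_k}\le2\eta^2\sum_kw_{t,k}^{3/2}\hat L_{t,k}^2,$$

whose conditional mean is at most $2\eta^2v\sqrt K$. The divergence of any feasible $\boldsymbol u$ from $\boldsymbol w_1$ is at most $2\sqrt K$. The standard mirror descent inequality [2] therefore gives

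$$\mathbb E\sum_t\beta_t\langle\boldsymbol u-\boldsymbol w_t,\boldsymbol\phi\rangle\le2\sqrt K/\eta+2\eta vT\sqrt K=4\sqrt{vKT}.$$

Here $\alpha_t$ cancels because both vectors sum to one. Take $\boldsymbol u$ to be the feasible maximizer of $\langle\boldsymbol u,\boldsymbol\phi\rangle$. Every term on the left is then nonnegative, so $\beta_t$ can be replaced by $\beta$. Finally, $\boldsymbol u$ loses at most $K\gamma T=4KB^2/v$ against the best provision. ■

*Proof of Lemma 3:* We first bound the optimal revenue. In the reusable mode, each region can receive $k_j$. In the exclusive mode, give each provision to a uniformly chosen region that has it as $k_j$, if there is one, and complete the matching arbitrarily. By symmetry, region $j$ receives $k_j$ with probability $(K/N)(1-(1-1/K)^N)\ge1-1/e$.

Fix $j$ and $(k_i)_{i\ne j}$. Let $\mathbb P_k$ be the law of the history when $k_j=k$, and $\mathbb P_0$ its law when $\varepsilon_j$ is replaced by zero. In any period, the other regions have means $p_i$ or $p_i+\varepsilon_i$. Let $X'$ be their total plus $U$.

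By subadditivity and data processing, the law of $X'$ is within squared Hellinger distance $2\|\boldsymbol\varepsilon\|_2^2$ of its law at $\boldsymbol p$. Lemma 1(a) and the triangle inequality give $\tau(X',r_j)\le16(\tau_j+\|\boldsymbol\varepsilon\|_2^2)$.

The observation is a mixture of $X'$ and $X'+r_j$ with weights at least $1/4$. When $a_t(j)=k$, the $\chi^2$ divergence between its laws under $\mathbb P_0$ and $\mathbb P_k$ is therefore at most

$$8\varepsilon_j^2\,\tau(X',r_j)\le\kappa:=128\,\varepsilon_j^2(\tau_j+\|\boldsymbol\varepsilon\|_2^2).$$

Otherwise the two laws agree. Let $T_k$ count the periods with $a_t(j)=k$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\kappa\,\mathbb E_0T_k$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_k\frac{\mathbb E_kT_k}T\le\frac1K+\sqrt{\frac{\kappa T}{2K}}.$$

Since $1-1/e-1/K\ge1/8$, summing over $j$ proves (3). ■

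We record a consequence for later use. Let $\boldsymbol r\in[Q,2Q]^N$ be possibly random, $1\le\nu'\le N$, and $T\ge KN^3$. Let $J$ be a fixed set of regions, and take all $p_j=1/2$. Then

$$\mathbb E_{\boldsymbol r}\tau_j\le C/\nu'\ \ (j\in J)\quad\Longrightarrow\quad\text{average regret}\ \ge cQ|J|\sqrt{\nu'KT}.\tag{4}$$

Indeed, set $\varepsilon_j=c'\sqrt{\nu'K/T}$ on $J$ and zero elsewhere. Then $\|\boldsymbol\varepsilon\|_2^2\le1/\nu'$. For small $c'$, Jensen's inequality shows that the expected negative part of (3) is at most half its expected positive part.

*Proof of Theorem 1:* For the lower bound, fix an interior $\boldsymbol p$. Take $U=0$ and $\varepsilon_j=2^{-7}\sqrt{K/(T\tau_j(\boldsymbol p))}$. As $T\to\infty$, the bracket in (3) tends to $1/16$. Continuity in $\boldsymbol p$ gives the claim.

For the upper bound, order the revenues increasingly and put $o_j=p_j/(1-p_j)$. The ratio $\mathbb P[S=r_j]/\mathbb P[S=0]$ equals $o_j$ plus a polynomial in $o_1,\dots,o_{j-1}$. The law of $S$ therefore determines $\boldsymbol p$. By compactness, the inverse map is uniformly continuous.

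The empirical laws in step 1 are accurate to $T^{-1/7}$, except with probability $o(1/T)$. Hence there is a sequence $\delta_T\to0$, independent of $\boldsymbol\phi$, such that all $|\hat\phi_{k,j}-\phi_{k,j}|\le\delta_T$ with the same exception. Condition on this event. Each region retains a best provision, and all its retained means are within $3\delta_T$ of $\hat p_j$.

Given the past, the states in step 3 are independent, with a mean vector $\boldsymbol p_t$ within $3\delta_T$ of $\hat{\boldsymbol p}$ in each coordinate. Let $X$ be the total of the regions other than $j$, and write $f=f_j^{\hat{\boldsymbol p}}$. Given also $a_t(j)=k$, the signal has mean

$$\mathbb Ef(X)+\phi_{k,j}\big(\mathbb Ef(X+r_j)-\mathbb Ef(X)\big).$$

If $\boldsymbol p_t=\hat{\boldsymbol p}$, then (1) shows that the slope is $2\tau_j(\hat{\boldsymbol p})$ and the second moment is at most $\frac32\tau_j(\hat{\boldsymbol p})$. The visibilities are bounded away from zero on the cube. By uniform continuity, Lemma 2 applies for large $T$ with $\beta=\frac32\tau_j(\hat{\boldsymbol p})$ and $v=2\tau_j(\hat{\boldsymbol p})$.

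Region $j$ thus loses at most $4r_j\sqrt{KT/\tau_j(\hat{\boldsymbol p})}+O(1)$. Step 1 and the exceptional event cost $o(\sqrt T)$, uniformly in $\boldsymbol\phi$. Summing over $j$ completes the proof. ■

## Appendix B: Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4:* We may assume $n\le N$.

*Reusable mode.* Combine the periods in pairs. Each region draws twice, independently, from its current distribution. Give region $j$ the signal $(S_g-S_g')/r_j$, where $S_g,S_g'$ are the two subtotals of its group, and attribute it to the first draw. Lemma 2 applies with $\beta=1$, $B=2n$ and $v=3n$. Both draws have the same expected regret, so each region loses at most $CQ(\sqrt{nKT}+nK)\le CQ\sqrt{nKT}$.

*Exclusive mode.* In Algorithm 2, the matrices $(\boldsymbol D_g)_g$ have fewer than $(NK)^2$ free entries. Carathéodory's theorem therefore provides the required support, and phase $i$ lasts at most $2t_i$ periods. Differentiating the objective toward the point mass at an active $a$ gives

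$$\sum_g\boldsymbol x_g(a)^{\mathrm T}\boldsymbol D_g^{-1}\boldsymbol x_g(a)\le\sum_g\operatorname{rank}\boldsymbol D_g\le NK.$$

Given the design, the centered subtotals are independent across groups and periods. Each is sub-Gaussian with variance proxy $nQ^2$. Thus $\hat\mu(a)-\mu(a)$ has variance proxy $nQ^2NK/t_i$. By a union bound, some error in a completed phase exceeds $\omega_i$ with probability at most $t_i/T$.

If no earlier phase failed, the optimum is active in phase $i$, and all active allocations have gap at most $4\omega_{i-1}$. Here $4\omega_{-1}=2QN$. A first failure in phase $i$ then costs at most $4\omega_{i-1}T$. The regret is consequently at most

$$\sum_i3t_i\cdot4\omega_{i-1}\le6QN(NK)^2+24\sum_{i:\,t_i\le T}t_i\omega_i\le CQN\sqrt{nKT\ln K}.\qquad■$$

*Proof of Theorem 2, lower bound:* Fix $\boldsymbol r$ and take fair bits. Let $m$ be a median of the numbers $1/\tau_j$. By (2), $1\le m\le4N$. At least half the regions have $\tau_j\le1/m$, so (4) with $\nu'=\max(1,m/4)$ gives

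$$R_T(\boldsymbol r)\ge cQN\sqrt{mKT}.$$

It remains to show that $m\ge c\nu$. Write $S_A=\sum_{i\in A}r_i\xi_i$ and fix a region with $1/\tau_j\le m$. For $1\le k<N$, the other regions contain $\lfloor(N-1)/k\rfloor\ge N/(2k)$ disjoint blocks of size $k$. Choose these blocks uniformly. By Lemma 1(d), a uniform $k$-subset $A$ of $\mathcal I_N\setminus\{j\}$ satisfies

$$\mathbb E_AV(S_A,r_j)\le2km/N.$$

This also holds for $k=0$. Lemma 1(b) and Jensen's inequality yield

$$\mathbb E_A\big[H(S_{A\cup\{j\}})-H(S_A)\big]=\mathbb E_AI(\xi_j;S_A+r_j\xi_j)\ge\frac1{2(1+2km/N)}.$$

Now add the regions in a uniformly random order. Entropy increments are nonnegative, and at least half the regions obey the last bound. Since the total takes at most $2NQ+1$ values,

$$\ln(2NQ+1)\ge H(S_{\mathcal I_N})\ge\frac14\sum_{k=0}^{N-1}\frac1{1+2km/N}\ge\frac N{8m}\ln(1+2m).$$

Thus $m\ge(\rho/8)\ln(1+2m)$. Using $m\ge1$ gives $m\ge\rho/8$. Substituting this back gives $m\ge(\rho/32)\ln(1+\rho)$, and hence $m\ge c\nu$.

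*Upper bound:* If $Q<N$, then $\nu\ge cN$, and Lemma 4 with one group suffices.

If $Q\ge N$, then $\ln(2NQ+1)\le4\ln Q$. Choose an integer $n\le C\nu$ with $n/\ln(n+1)\ge4\rho$. Put $b=\lfloor\ln Q/\ln(n+1)\rfloor$, so that $(b+1)n\ge N$. Divide the regions into groups $0,\dots,b$ of size at most $n$. Assign revenue $Q$ in group $0$, and $Q+(n+1)^{g-1}$ in group $g\ge1$.

The excesses over $Q$ sum to less than $(n+1)^b\le Q$. Therefore $\lfloor S/Q\rfloor$ is the number of paying regions. The digits of $S\bmod Q$ in base $n+1$ are the numbers paying in groups $1,\dots,b$. All subtotals are determined, and Lemma 4 applies. ■

## Appendix C: Proof of Theorem 3

*Lemma 5:* Let $Q\ge2$, and let $\boldsymbol r$ be random as in Section VI-B. Let $U$ be uniform on $\{0,\dots,M-1\}$ with $1\le M\le1+Q/N$. For fair bits,

$$\mathbb E_{\boldsymbol r}\,\tau\Big(U+\sum_{i\ne j}r_i\xi_i,\ r_j\Big)\le C\Big(\frac1N+\frac{N^{3/2}Q}{2^NM}\Big).$$

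*Proof:* Since $\tau\le1$, we may assume $N$ is large. Let $P$ be the law of $U+\sum_{i\ne j}r_i\xi_i$ given $\boldsymbol r$. Put $s_0=\sum_{i\ne j}r_i/2$ and $\sigma^2=\sum_{i\ne j}r_i^2/4$, so that $\sigma$ is of order $Q\sqrt N$. Let $G$ be the normal density with mean $s_0$ and variance $\sigma^2$, evaluated at the integers. For $|\theta|\le1/2$, the Fourier series are

$$\hat P(\theta)=\hat U(\theta)e(s_0\theta)\prod_{i\ne j}\cos(\pi r_i\theta),\qquad\hat G(\theta)=e(s_0\theta)\exp(-2\pi^2\sigma^2\theta^2)+O(\exp(-\sigma^2)),$$

the latter by Poisson summation.

For $|\theta|\le1/(8Q)$, use $0\le\exp(-x^2/2)-\cos x\le Cx^4$ on $|x|\le\pi/4$, together with $|\hat U(\theta)-1|\le2\pi Q|\theta|/N$. The difference between $\hat P$ and the main term of $\hat G$ is then at most

$$C\big(NQ^4\theta^4+Q|\theta|/N\big)\exp(-cNQ^2\theta^2).$$

Its square integrates to at most $CN^{-5/2}/Q$. The remaining parts of $\hat G$ contribute at most $C\exp(-cN)/Q$.

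For $|\theta|>1/(8Q)$, put $\chi(\theta)=\mathbb Ee(r_1\theta)$. Then

$$\mathbb E|\hat P(\theta)|^2=|\hat U(\theta)|^2\Big(\frac{1+\operatorname{Re}\chi(\theta)}2\Big)^{N-1},\qquad|\chi(\theta)|=\frac{|\sin\pi Q\theta|}{Q|\sin\pi\theta|}\le\min\Big(\cos\frac\pi{16},\frac1{2Q|\theta|}\Big).$$

The part with $|\theta|\le N/Q$ contributes at most $CN\exp(-cN)/Q$. The rest contributes at most $C2^{-N}\int|\hat U|^2=C2^{-N}/M$. By Parseval's identity,

$$\mathbb E\|P-G\|_2^2\le C\big(N^{-5/2}/Q+2^{-N}/M\big).\tag{5}$$

On $|s-s_0|\le\sigma\sqrt{2\ln N}+M$, we have $G(s)\ge c/(N\sigma)$. Outside this interval, $P$ and $G$ each have mass at most $2/N$, by Hoeffding's inequality and the Gaussian tail bound. Hence

$$h^2(P,G)\le CN\sigma\|P-G\|_2^2+4/N.\tag{6}$$

Also, $\sum_s\big((\sqrt G)'(s-x)\big)^2\le C/\sigma^2$ for every real $x$. Integrating over $x\in[0,r_j]$ gives $h(G,G(\cdot-r_j))\le Cr_j/\sigma\le C/\sqrt N$. Lemma 1(a) and the triangle inequality now bound the visibility by $Ch^2(P,G)+C/N$. Equations (5) and (6) finish the proof. ■

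*Proof of Theorem 3:* The lower bound in (a) follows from Lemma 5 with $M=1$ and (4) with $\nu'=N$. The upper bound is Lemma 4 with one group. The lower bound in (b) is (4) with $\nu'=1$.

For the upper bound in (b), divide $\{Q,\dots,2Q-1\}$ into $\lceil\sqrt T\rceil$ intervals of nearly equal length. Let $\tilde r_j$ be the left endpoint of the interval containing $r_j$. In each period, SNO finds a binary vector consistent with $S_t$ and passes it to the semi-bandit algorithm of [2]. That algorithm is run with losses $1-\tilde r_j\xi_j/(2Q)$.

Couple this run with an ideal run that receives the true states. Including the rounding error, the ideal run has regret at most $4QN\sqrt{2KT}+2QN\sqrt T$.

Given $\tilde{\boldsymbol r}$, the ideal run is independent of $\boldsymbol r$, and the $r_j$ are independent and uniform on at least $Q/(4\sqrt T)$ values. A given wrong vector is therefore consistent with its total in period $t$ with probability at most $4\sqrt T/Q$. The two runs differ with probability at most $4T^{3/2}2^N/Q\le4/\sqrt T$. This adds at most $8QN\sqrt T$ to the regret. ■

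## Appendix D: Proof of Theorem 4

We show that an efficient policy cannot notice a blur that destroys all but the leading digits of the total.

*Lemma 6:* Let $\boldsymbol r,\boldsymbol\xi$ be as in Assumption 1, and put $S=\langle\boldsymbol r,\boldsymbol\xi\rangle$. Let $0<\delta<1$, and let $U$ be uniform on $\{0,\dots,M-1\}$ with $M\le c_0Q(\delta/n)^{15}$, where $c_0$ is a small absolute constant. Suppose a randomized test $\mathcal D$, defined on all integer inputs and with values in $[0,1]$, satisfies

$$|\mathbb E\mathcal D(\boldsymbol r,S)-\mathbb E\mathcal D(\boldsymbol r,S+U)|\ge\delta.$$

Then $\boldsymbol\xi$ can be recovered from $(\boldsymbol r,S)$ with probability at least $c(\delta/n)^C$. The running time and the number of calls to $\mathcal D$ are polynomial in $n$, $1/\delta$ and $\log Q$.

*Proof:* We use the following result of [12]. Given query access to $F:\mathbb Z_q^n\to\mathbb C$ with $|F|\le1$, one can, with probability at least $2/3$, output a list containing every $\boldsymbol z$ with

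$$\big|\mathbb E_{\boldsymbol y}F(\boldsymbol y)e(-\langle\boldsymbol y,\boldsymbol z\rangle/q)\big|\ge\lambda,$$

in time polynomial in $n\log q$ and $1/\lambda$.

Fix $\boldsymbol\xi$, a value $u$ of $U$, and the coins of $\mathcal D$. For $k\in\mathbb Z$, put

$$A(k)=\mathbb E_{\boldsymbol r}\mathcal D(\boldsymbol r,\langle\boldsymbol r,\boldsymbol\xi\rangle+ku).$$

With probability at least $\delta/2$ over the fixed quantities, $|A(0)-A(1)|\ge\delta/2$. Assume this holds.

*Step 1: a frequency bounded away from zero.* Put $L=\lceil C_1n^2/\delta^4\rceil$, with $C_1$ large, and $W=\lceil2^{13}(nL/\delta)^2\rceil$. Let $w(k)=\max(0,1-|k|/W)$. For $0\le m\le nL$, define

$$\alpha_m(\theta)=\sum_kw(k+m)A(k)e(\theta k),\qquad d(\theta)=\max_m|\alpha_m(\theta)-\alpha_0(\theta)|.$$

Let $\theta$ be uniform on the multiples of $1/(4W)$ modulo one, and let $\|\theta\|$ be its distance from the integers. Parseval's identity gives $\mathbb E|\alpha_0|^2\le2W$ and $\mathbb E|\alpha_{m+1}-\alpha_m|^2\le2/W$. Therefore $\mathbb Ed\le nL\sqrt{2/W}\le\delta/64$. Fourier inversion gives

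$$\big|\mathbb E\,\alpha_0(\theta)(1-e(-\theta))\big|=|A(0)-w(1)A(1)|\ge\delta/4.$$

By the Cauchy–Schwarz inequality, the frequencies with $\|\theta\|\le1/L$ contribute at most $(2\pi/L)\sqrt{6W/L}$. This is at most $\delta/8$ when $C_1$ is large. Hence $\mathbb E\big[|\alpha_0|\,\mathbb I[\|\theta\|>1/L]\big]\ge\delta/16$, and some $\theta$ satisfies

$$\|\theta\|>1/L,\qquad|\alpha_0(\theta)|/2-d(\theta)\ge\delta/64.\tag{7}$$

Dirichlet's approximation theorem provides integers $l$ and $1\le q\le L$ with $|\theta-l/q|\le1/(qL)$. By (7), $l\not\equiv0\pmod q$.

*Step 2: a large Fourier coefficient.* For $\boldsymbol y\in\{0,\dots,q-1\}^n$, define

$$F(\boldsymbol y)=\sum_kw(k)e(\theta k)\,\mathcal D(\boldsymbol r+u\boldsymbol y,\ S+ku).$$

This is computable from $(\boldsymbol r,S)$, and $|F|\le W$. With $m=\langle\boldsymbol y,\boldsymbol\xi\rangle$, we have

$$S+ku=\langle\boldsymbol r+u\boldsymbol y,\boldsymbol\xi\rangle+(k-m)u.$$

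The laws of $\boldsymbol r+u\boldsymbol y$ and $\boldsymbol r$ are within total variation distance $nLM/Q$. Since $WnL\le Cn^9/\delta^{14}$, a small $c_0$ gives

$$\big|\mathbb E_{\boldsymbol r}F(\boldsymbol y)-e(\theta m)\alpha_m(\theta)\big|\le WnLM/Q\le\delta/128.$$

Moreover, $|e(\theta m)-e(lm/q)|\le2\pi n/L\le1/2$. Together with (7), this gives

$$\big|\mathbb E_{\boldsymbol r}\mathbb E_{\boldsymbol y}F(\boldsymbol y)e(-\langle\boldsymbol y,l\boldsymbol\xi\rangle/q)\big|\ge\delta/128.$$

With probability at least $\delta/(256W)$ over $\boldsymbol r$, the Fourier coefficient of $F$ at $l\boldsymbol\xi$ therefore has modulus at least $\delta/256$.

*Step 3: recovery.* Sample $u$ and the coins. For every grid point $\theta$ and every $2\le q\le L$, apply [12] to $F/W$ with $\lambda=\delta/(256W)$. Output the indicator of the support of a random member of the combined list. The list has polynomial size, and the support of $l\boldsymbol\xi\bmod q$ is that of $\boldsymbol\xi$. ■

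*Proof of Theorem 4:* Put $\delta=T^{-2}$ and $M=\lfloor c_0Q(\delta/n)^{15}\rfloor$. For large $N$, we have $1\le M\le Q/N$, and $Q/M$ is polynomially bounded. Lemma 5 therefore gives expected visibility at most $C/N$ for the blurred total.

Use the planted instances of (4) with $\nu'=N$ and $J=\{n+1,\dots,N\}$, rounding $\varepsilon_j$ down to a power of two. When all observations are blurred, the policy has average regret at least $cQN^{3/2}\sqrt{KT}$. On inputs that cannot occur in the true model, we enforce its time bound and substitute a default allocation if necessary.

Let experiment $t$ blur exactly the first $t$ observations. The first $n$ regions pay with probability $1/2$ under every provision. Their subtotal in any period is thus a fresh sample of $\langle\boldsymbol r_{1:n},\boldsymbol\xi\rangle$, whatever the policy does.

Define a test $\mathcal D(\boldsymbol r_{1:n},s)$ as follows.

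1. Sample the remaining revenues, the planted instance, and a uniform $t\in\mathcal I_T$.
2. Simulate the policy, blurring the periods before $t$ and using $s$ as the subtotal of the first $n$ regions in period $t$.
3. Return $\sum_{t'}(\max_a\mu(a)-\mu(a_{t'}))/(2QNT)$, clipped to $[0,1]$.

The test runs in polynomial time, since it knows $\boldsymbol\phi$. Sampling from random bits introduces only exponentially small errors.

On input $S$ the test simulates experiment $t-1$, and on input $S+U$ it simulates experiment $t$. Its advantage is therefore the difference between the average regrets in experiments $0$ and $T$, divided by $2QNT^2$.

By Lemma 6 and Assumption 1, this advantage is less than $\delta$ for all large $N$. The true and blurred regrets thus differ by $O(QN)$. The true average regret is at least $cQN^{3/2}\sqrt{KT}$. Since the planted instance is independent of $\boldsymbol r$, the same bound holds for some fixed $\boldsymbol\phi$. ■

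## References

[1] "Resource allocation for satellite network access: A combinatorial bandit learning approach," manuscript.

[2] J.-Y. Audibert, S. Bubeck and G. Lugosi, "Regret in online combinatorial optimization," *Mathematics of Operations Research*, vol. 39, no. 1, 2014.

[3] A. Cohen, T. Hazan and T. Koren, "Tight bounds for bandit combinatorial optimization," in *Proc. COLT*, 2017.

[4] N. Cesa-Bianchi and M. Papini, "m-set adversarial bandits with winner feedback," arXiv:2610.10128, 2026.

[5] J. Zimmert and Y. Seldin, "Factored bandits," in *Proc. NeurIPS*, 2018.

[6] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020, ch. 21–22.

[7] C. Borgs, J. Chayes and B. Pittel, "Phase transition and finite-size scaling for the integer partitioning problem," *Random Structures & Algorithms*, vol. 19, 2001.

[8] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *Journal of the ACM*, vol. 32, no. 1, 1985.

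[9] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM Journal on Computing*, vol. 15, no. 2, 1986.

[10] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *Journal of Cryptology*, vol. 9, no. 4, 1996.

[11] D. Micciancio and P. Mol, "Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions," in *Proc. CRYPTO*, 2011.

[12] A. Akavia, S. Goldwasser and S. Safra, "Proving hard-core predicates using list decoding," in *Proc. FOCS*, 2003.

[13] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, no. 2, 1959.

[14] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Transactions on Information Theory*, vol. 53, no. 7, 2007.
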